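\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\ptr}{\operatorname{ptr}}
\newcommand{\ty}[1]{\mathsf{#1}}

\title{Generating signatures of tree automata\\ with a bounded number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list of $m$ automata assigns to every tree a \emph{signature} in $\{0,1\}^m$, which records the automata that accept it. Signatures extend the clause sequences of a CNF formula, whose generation was studied by B\'erczi et al. We consider deterministic bottom-up automata with at most $w$ states on binary trees. We show that, given $t\geq 1$ signatures, one can find another one or conclude that there is none in time $t^{4\log_2 w}N^{O(1)}$, where $N$ is the input size. The trees may be restricted by an arbitrary nondeterministic automaton. For fixed $w$ this is incremental polynomial time, although the product automaton can be exponentially larger than the output.

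We also prove, without any complexity assumption, that for $w\geq 4$ and $\alpha<\log_2(w-1)$ no deterministic random access machine lists all $k$ signatures in time $k^{\alpha}N^{O(1)}$. The optimal exponent is therefore $\Theta(\log w)$. In particular, four-state automata give a natural generation problem that is solvable in incremental polynomial time and provably not with polynomial delay. Its solutions are EXP-complete to recognize. The same separation holds for the zero patterns in the closure of a set of vectors under one fixed binary operation on a finite set. The algorithm also applies to formulas mixing clauses, parity constraints, cardinality constraints with bounded thresholds and arbitrary constraints of bounded arity, and to a fixed monadic second-order formula on graphs of bounded treewidth.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When several tests are applied to the same object, some combinations of outcomes can occur and others cannot. Listing the possible combinations is a basic way of describing how the tests interact. B\'erczi, Boros, \v{C}epek, Elbassioni, Ku\v{c}era and Makino \cite{BBCEKM} studied the case in which the objects are truth assignments and the tests are the clauses of a CNF, and called the outcome vectors \emph{signatures}. Answering a question of Kr\"oll \cite[Problem 4.7]{Dagstuhl}, they generated the signatures of a CNF of bounded dimension in incremental polynomial time. They closed by pointing out an anomaly: these signatures can be generated efficiently although they are NP-hard to recognize.

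We show that this behavior is shared by all tests that are computed, in a common order, with a bounded amount of memory. In that generality the anomaly becomes strong enough to yield an unconditional lower bound on generation.

\paragraph{Previous work}
Let $N$ be the input size and $k$ the number of solutions. An algorithm listing the solutions without repetition runs in \emph{total polynomial time} if its running time is polynomial in $N$ and $k$. It runs in \emph{incremental polynomial time} if the wait after the $t$-th output is polynomial in $N$ and $t$, and it has \emph{polynomial delay} if this wait is polynomial in $N$ alone. The start and the end of the computation are subject to the same bounds.

The algorithm of \cite{BBCEKM} for CNFs of dimension $d$ has an exponent quadratic in $d$. Later papers treat conjunctions of parity constraints \cite{CDOV} and maximal signatures of Horn formulas \cite{DJM}. Independently, Viennot et al.\ \cite{VBLMP} computed the atoms generated by a family of wildcard expressions in time polynomial in the number of atoms; see also the reconstruction of coverage functions in \cite{CH}. A clause is the complement of a wildcard expression, so \cite{VBLMP} already gives total polynomial time for CNFs of any dimension, and we claim nothing new for plain CNFs. That method needs the cardinalities of intersections of many of the given sets. These are \#P-hard to compute for general constraints on three variables, and for tree automata even their emptiness is EXP-hard.

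Capelli and Strozecki \cite{CS} separated polynomial delay from incremental polynomial time in two ways. If solutions need not be recognizable in polynomial time, they obtain an unconditional separation by padding the answer to a hard decision problem with exponentially many dummy solutions \cite[Proposition 16]{CS}. If solutions must be so recognizable, they assume the Exponential Time Hypothesis, which is contradicted by subexponential algorithms for 3-SAT announced in 2026 (see the account in \cite[Section 1.2]{US}). We know of no earlier unconditional separation by a problem that was not made for the purpose. The usual examples of incremental polynomial time are closure computations, and Mary and Strozecki \cite{MS} studied when these admit polynomial delay.

\medskip

We now define the problem. A \emph{ranked alphabet} is a finite set of letters, each with an arity. A \emph{tree} is an expression $a(\tau_1,\dots,\tau_j)$, where $a$ is a letter of arity $j\geq0$ and $\tau_1,\dots,\tau_j$ are trees. We assume that all arities are at most a fixed constant $r\geq1$. The case $r=1$ is that of \emph{words}, and $r=2$ is that of \emph{binary trees}.

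A \emph{deterministic automaton} has a finite set $Q$ of states, a map $\delta^a:Q^j\to Q$ for each letter $a$ of arity $j$, and a set of accepting states. It evaluates a tree from the leaves to the root, and accepts if the resulting state is accepting. A \emph{nondeterministic automaton} $H$ has instead a list of transitions $(a,p_1,\dots,p_j,p)$, each allowing it to reach $p$ at $a(\tau_1,\dots,\tau_j)$ if it can reach $p_i$ at $\tau_i$ for all $i$. We write $\cL(H)$ for the set of trees at which $H$ can reach an accepting state, and $h$ for its number of states.

Let $\cA=(A_1,\dots,A_m)$, $m\geq 1$, be deterministic automata over the same alphabet with at most $w\geq2$ states each. The \emph{signature} of a tree $\tau$ is the vector $\sigma(\tau)\in\{0,1\}^m$ whose $i$-th entry is $1$ exactly when $A_i$ accepts $\tau$. The alphabet is part of the input, and all transitions are listed explicitly.

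\begin{center}
\fbox{\begin{minipage}{0.82\textwidth}
\underline{\textsc{Generation of signatures} ($GS(\cA,H)$)}

\vspace{0.2cm}
\textbf{Input:} Deterministic automata $\cA=(A_1,\dots,A_m)$ and a nondeterministic automaton $H$.

\textbf{Output:} All vectors $\sigma(\tau)$ with $\tau\in\cL(H)$.
\end{minipage}}
\end{center}

We write $GS(\cA)$ when $H$ accepts every tree. To recover the CNF problem, let $H$ accept the words that list one literal of each variable in order, and let $A_i$ use two states to remember whether it has seen a literal of the $i$-th clause.

The product of the $A_i$ can be far larger than the output. For example, take words over the letters $\ty{set}_j$ and $\ty{ask}_j$, $j=1,\dots,m$. Let $A_i$ accept if the word consists of $\ty{set}$ letters, including $\ty{set}_i$, followed by the single letter $\ty{ask}_i$. Four states suffice. The signatures are the zero vector and the $m$ unit vectors. Yet a deterministic automaton computing the signature needs at least $2^m$ states, since it must remember which $\ty{set}$ letters it has read.

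Logarithms are binary and vectors are printed in bold. Algorithms are deterministic and run on the logarithmic-cost random access machine (RAM) of Cook and Reckhow \cite{CR}, with unrestricted memory. Charging unit cost for the usual operations on words of length $N^{O(1)}$ would change running times only by a factor $N^{O(1)}$.

\paragraph{Our results}
We solve $GS(\cA,H)$ with a wait of $t^{(r+2)\log w}N^{O(1)}$ after the $t$-th output (Theorem~\ref{thm:upper}). For fixed $w$ this is incremental polynomial time. Moreover, each of the $k$ signatures is produced by a tree with at most $hk^{\log w}$ distinct subtrees, however many automata there are (Theorem~\ref{thm:witness}).

Conversely, for $w\geq4$ and $\alpha<\log(w-1)$, no algorithm solves $GS(\cA)$ on binary trees in total time $k^\alpha N^{O(1)}$ (Theorem~\ref{thm:lower}). This needs no assumption. Thus the best exponent of $k$ for binary trees lies between $\log(w-1)$ and $4\log w+1$, and polynomial delay is impossible already for four states. The separation concerns the classes in which solutions need not be easy to recognize. Without that freedom it would imply $\mathrm{P}\neq\mathrm{NP}$ \cite{CS}.

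The algorithm combines two known tools. One is the computation of a basis of reachable vectors, used to test the equivalence of weighted automata \cite{Schutzenberger,Seidl,Tzeng}. The other is interpolation on a finite set by standard monomials \cite{CM,ARS}. Our contribution is to let the signatures found so far select, through their standard monomials, a small linear image of the product automaton that is enough to expose a missing signature.

The lower bound rests on the time hierarchy theorem, as do the bounds for automata intersection of Swernofsky and Wehar \cite{SW}. We need a constant number of states and a simulation with no loss in the exponent. For the latter we adapt the simulation of RAMs by cyclic circuits of Heath, Kolesnikov and Ostrovsky \cite{HKO,Heath}.

\paragraph{Organization}
Section~\ref{sec:upper} contains the algorithm and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:app} applies them to formulas, graphs and closures. Open questions are collected in Section~\ref{sec:conc}.

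\section{Automata with a bounded number of states}
\label{sec:upper}

After adding unreachable states, we may assume that every $A_i$ has state set $Q=\{0,\dots,w-1\}$. Let $\bm{z}(\tau)\in Q^m$ be the vector of states reached at $\tau$. A letter $a$ of arity $j$ acts on state vectors by a map $\bm{\delta}^a:(Q^m)^j\to Q^m$. The $i$-th coordinate of its value depends only on the $i$-th coordinates of its arguments.

\subsection{Test sets}

A \emph{complex} is a family of subsets of $[m]=\{1,\dots,m\}$ that is closed under taking subsets. For a complex $\cD$, let $V(\cD)$ be the vector space over $\FF$ spanned by those functions $Q^m\to\FF$ that depend only on the coordinates in a single member of $\cD$. We write $[E]$ for the truth value of a statement $E$, and set
\[
\varphi_{I,\bm{u}}(\bm{z})=\prod_{i\in I}[z_i=u_i]\qquad \bigl(I\in\cD,\ \bm{u}\in(Q\setminus\{0\})^I\bigr).
\]
These functions span $V(\cD)$, because $[z_i=0]=1+\sum_{c\neq0}[z_i=c]$ and $\cD$ is closed under subsets. Their number is
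\[
R(\cD)=\sum_{I\in\cD}(w-1)^{|I|}.
\]

\begin{lemma}\label{lem:size}
Every complex $\cD$ satisfies $R(\cD)\leq|\cD|^{\log w}$.
\end{lemma}
\begin{proof}
Put $\lambda=\log w\geq1$. We use induction on $m$; the case $m=0$ is clear. Let $\cD_0=\{I\in\cD\mid m\notin I\}$ and $\cD_1=\{I\setminus\{m\}\mid m\in I\in\cD\}$. These are complexes on $[m-1]$ with $\cD_1\subseteq\cD_0$, so their sizes $d_0,d_1$ satisfy $d_0\geq d_1$. By induction,
\[
R(\cD)=R(\cD_0)+(w-1)R(\cD_1)\leq d_0^\lambda+(w-1)d_1^\lambda .
\]
The function $x\mapsto(x+d_1)^\lambda-x^\lambda$ is nondecreasing for $x\geq0$, and equals $(w-1)d_1^\lambda$ at $x=d_1$. Hence the right-hand side is at most $(d_0+d_1)^\lambda$.
\end{proof}

A set $B\subseteq\cL(H)$ is a \emph{test set} for $\cD$ if every $f\in V(\cD)$ that vanishes at $\bm{z}(\beta)$ for all $\beta\in B$ vanishes at $\bm{z}(\tau)$ for all $\tau\in\cL(H)$.

\begin{lemma}\label{lem:test}
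Given a nonempty complex $\cD$ with $R=R(\cD)$, we can compute a test set for $\cD$, with the state vectors of its trees, in time $R^{r+2}N^{O(1)}$. It has at most $hR$ trees, each with at most $hR$ distinct subtrees.
\end{lemma}
\begin{proof}
Let $\bm{\varphi}(\tau)\in\FF^R$ list the values $\varphi_{I,\bm{u}}(\bm{z}(\tau))$. For every state $p$ of $H$ we maintain a set $B_p$ of trees at which $H$ can reach $p$. These sets are initially empty. A \emph{candidate} consists of a transition $(a,p_1,\dots,p_j,p)$ and trees $\beta_1\in B_{p_1},\dots,\beta_j\in B_{p_j}$. To examine it, form $\beta=a(\beta_1,\dots,\beta_j)$, and add $\beta$ to $B_p$ if $\bm{\varphi}(\beta)$ is not in the span of $\bm{\varphi}(B_p)$. We continue until every candidate has been examined once. The output $B$ is the union of the $B_p$ over the accepting states $p$.

Linear independence gives $|B_p|\leq R$, so there are at most $NR^r$ candidates. Each tree is stored as a letter, pointers to its children, and its state vector. Keeping the spans in echelon form, we examine a candidate in time $R^2N^{O(1)}$. All subtrees of a stored tree are stored, which gives the size bounds.

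We prove the following by induction on $\tau$: if $H$ can reach $p$ at $\tau$, and $f\in V(\cD)$ vanishes on $\bm{z}(B_p)$, then $f(\bm{z}(\tau))=0$. Let $\tau=a(\tau_1,\dots,\tau_j)$, and let $(a,p_1,\dots,p_j,p)$ be the transition used at the root. Consider
\[
g(\bm{z}^1,\dots,\bm{z}^j)=f\bigl(\bm{\delta}^a(\bm{z}^1,\dots,\bm{z}^j)\bigr).
\]
For every candidate of this transition, $\bm{\varphi}(a(\beta_1,\dots,\beta_j))$ lies in the span of $\bm{\varphi}(B_p)$. Since $f$ is a linear combination of the $\varphi_{I,\bm{u}}$, it follows that $g$ vanishes on $\bm{z}(B_{p_1})\times\dots\times\bm{z}(B_{p_j})$. This settles the case $j=0$.

If all arguments of $g$ but one are fixed, the resulting function belongs to $V(\cD)$, because $\bm{\delta}^a$ acts coordinatewise. The induction hypothesis for $\tau_1$ thus shows that $g$ vanishes on $\{\bm{z}(\tau_1)\}\times\bm{z}(B_{p_2})\times\dots\times\bm{z}(B_{p_j})$. Treating the other arguments in turn gives $f(\bm{z}(\tau))=g(\bm{z}(\tau_1),\dots,\bm{z}(\tau_j))=0$. Hence $B$ is a test set.
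\end{proof}

\subsection{Finding a new signature}

A function $\{0,1\}^m\to\FF$ is \emph{supported on} $\cD$ if it is a linear combination of the monomials $\prod_{i\in I}y_i$ with $I\in\cD$. Whether $A_i$ accepts is determined by its state. So if $P$ is supported on $\cD$, then $P(\sigma(\tau))=f(\bm{z}(\tau))$ for some $f\in V(\cD)$. Consequently,
\begin{equation}\label{eq:test}
\begin{minipage}{0.85\textwidth}
if $B$ is a test set for $\cD$, then a function supported on $\cD$ that vanishes on $\sigma(B)$ vanishes on all signatures.
\end{minipage}
\end{equation}
The next lemma is the known recursion for lexicographic standard monomials \cite{CM,ARS}. We include its proof.

\begin{lemma}\label{lem:interp}
Given $\Sigma\subseteq\{0,1\}^m$, we can compute in time $(|\Sigma|+1)m^{O(1)}$ a complex $\cD(\Sigma)$ with $|\cD(\Sigma)|=|\Sigma|$ such that every function $\Sigma\to\FF$ is the restriction of a function supported on $\cD(\Sigma)$.
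\end{lemma}
\begin{proof}
Set $\cD(\emptyset)=\emptyset$, and set $\cD(\Sigma)=\{\emptyset\}$ if $m=0$ and $\Sigma\neq\emptyset$. Otherwise let $U\subseteq\{0,1\}^{m-1}$ consist of the vectors with at least one extension in $\Sigma$, and $W\subseteq U$ of those with two. Define
\[
\cD(\Sigma)=\cD(U)\cup\{I\cup\{m\}\mid I\in\cD(W)\}.
\]
By induction, $\Sigma\subseteq\Sigma'$ implies $\cD(\Sigma)\subseteq\cD(\Sigma')$. In particular $\cD(W)\subseteq\cD(U)$, and so $\cD(\Sigma)$ is a complex by induction. The identity $|U|+|W|=|\Sigma|$ gives its size. It also gives the running time, as the sets on each level of the recursion have total size $|\Sigma|$.

Let $f:\Sigma\to\FF$. Choose $P_1$ supported on $\cD(W)$ with $P_1(\bm{u})=f(\bm{u},0)+f(\bm{u},1)$ for $\bm{u}\in W$. On $\Sigma$, the function $f+y_mP_1$ depends only on the first $m-1$ coordinates. It therefore agrees there with some $P_0$ supported on $\cD(U)$, and $f=P_0+y_mP_1$ on $\Sigma$.
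\end{proof}

\begin{theorem}\label{thm:upper}
For alphabets of arity at most $r$ and automata $A_i$ with at most $w$ states, $GS(\cA,H)$ can be solved as follows. The first signature, if there is one, is output in time $N^{O(1)}$. After any $t\geq1$ signatures have been found, another one is output, or the algorithm correctly stops, in time $t^{(r+2)\log w}N^{O(1)}$. The degree of the polynomial in $N$ depends only on $r$.
\end{theorem}
\begin{proof}
The constant $1$ belongs to $V(\{\emptyset\})$. Hence a test set for $\{\emptyset\}$ is nonempty whenever $\cL(H)$ is, and Lemma~\ref{lem:test} provides the first signature.

Let $\Sigma$ be the set of the $t$ signatures found, and let $\cD=\cD(\Sigma)$. For each $i\in[m]$, form the complex
\[
\cD^i=\cD\cup\{I\cup\{i\}\mid I\in\cD\}
\]
and compute a test set $B^i$ for it. If a tree in some $B^i$ has a signature outside $\Sigma$, output that signature. Otherwise stop. Since $|\cD^i|\leq2t$, Lemma~\ref{lem:size} gives $R(\cD^i)\leq wt^{\log w}$. We may assume that $w\leq N$, so the time bound follows from Lemmas~\ref{lem:test} and~\ref{lem:interp}.

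Suppose that the algorithm stops, so that $\sigma(B^i)\subseteq\Sigma$ for all $i$. For each $\bm{s}\in\Sigma$, choose $P_{\bm{s}}$ supported on $\cD$ that equals $1$ at $\bm{s}$ and $0$ on the rest of $\Sigma$. The functions
\[
1+\sum_{\bm{s}\in\Sigma}P_{\bm{s}}(\bm{y})\qquad\text{and}\qquad (y_i+s_i)P_{\bm{s}}(\bm{y})\quad(\bm{s}\in\Sigma)
\]
vanish on $\Sigma$. They are supported on $\cD^i$, as $y_i^2=y_i$. By \eqref{eq:test} they vanish on all signatures, and this holds for every $i$. Now let $\bm{y}$ be a signature. The first function shows that $P_{\bm{s}}(\bm{y})=1$ for some $\bm{s}\in\Sigma$. For this $\bm{s}$, the other functions show that $y_i=s_i$ for all $i$. Thus $\bm{y}\in\Sigma$.
\end{proof}

For unbounded $w$ the wait is still quasi-polynomial in $N+t$. The same lemmas also bound the size of witnesses.

\begin{theorem}\label{thm:witness}
If the $A_i$ have at most $w$ states and $GS(\cA,H)$ has $k$ solutions, then each of them is the signature of a tree in $\cL(H)$ with at most $hk^{\log w}$ distinct subtrees. In the case of words, it is the signature of a word of length less than $hk^{\log w}$.
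\end{theorem}
\begin{proof}
Let $\Sigma$ be the set of all signatures and let $B$ be the test set for $\cD(\Sigma)$ from Lemma~\ref{lem:test}. If some $\bm{s}\in\Sigma$ were missing from $\sigma(B)$, then $P_{\bm{s}}$ would contradict \eqref{eq:test}. The bound follows from Lemma~\ref{lem:size}. A word of length $\ell$ has $\ell+1$ distinct subtrees.
\end{proof}

\begin{remark}
The exponent in Theorem~\ref{thm:witness} cannot be lowered below $\log(w-1)$, even for words and $h=1$. Let $q=w-1\geq2$, and let $A_i$ hold the $i$-th digit of a base-$q$ counter that starts at zero. The $j$-th letter increases digit $j$ and resets the later digits from $q-1$ to $0$. An automaton whose digit does not permit this enters a dead state. Each automaton accepts in state $q-1$. The shortest word accepted by all of them has length $q^m-1$, which is at least $k^{\log q}-1$ because $k\leq2^m$.
\end{remark}

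\section{An unconditional lower bound}
\label{sec:lower}

Fix an integer $q\geq2$ and let $Z=\{0,\dots,q-1\}$. We identify $Z^L$ with $\{0,\dots,q^L-1\}$, writing the most significant digit first. The lower bound comes from the following reduction.

\begin{theorem}\label{thm:reduction}
Let $K$ be a language decided by a RAM in time $O(2^n)$. From an input of length $n$ we can compute, in polynomial time, a list of
\[
m\leq \frac{n}{\log q}+O(\log n)
\]
deterministic automata on binary trees, with $q+1$ states each, such that the input belongs to $K$ if and only if $(1,\dots,1)$ is a signature.
\end{theorem}

The state vector of these automata has room for little more than one time index of the computation. It cannot hold a time index and a memory address together. We therefore simulate memory accesses by messages that change their location one digit at a time.

\subsection{From messages to automata}

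A \emph{message} is a triple $(P,x,y)$ consisting of a \emph{type} $P$ from a given finite set, a \emph{location} $x\in Z^L$, and a \emph{payload} $y\in\{0,1\}^b$, where $b\geq1$. A \emph{move} is one of the following maps on locations: the identity, overwriting a specified digit with a specified value, and $x\mapsto x+1$ for $x<q^L-1$.

A \emph{message system} is a list of rules. A rule specifies at most two premise types, a conclusion type $P$, a move $\pi$, and Boolean circuits $\gamma$ and $g$ of fan-in at most two. These circuits read a location, encoded digit by digit, and the payloads of the premises. Suppose that messages of the premise types have been derived at the same location $x$, that $\pi(x)$ is defined, and that $\gamma$ outputs $1$. Then the rule derives a message of type $P$ at $\pi(x)$ whose payload is the output of $g$. A rule without premises can be tried at every location.

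The system is \emph{collision-free} if for each type and location at most one payload can be derived. Its \emph{size} is the length of its description, with $L$ and $b$ in unary.

\begin{lemma}\label{lem:compile}
Given a collision-free message system of size $S$, a type $P_*$ and a location $x_*$, we can construct in polynomial time $L+O(\log S)$ deterministic automata on binary trees, with $q+1$ states each, that accept a common tree if and only if a message of type $P_*$ is derivable at $x_*$.
\end{lemma}
\begin{proof}
We first replace messages by \emph{facts} $X(x)$, where $X$ is one of polynomially many predicates and $x\in Z^L$. We use Horn rules of three forms:
\begin{enumerate}[(a)]
\item an axiom $X(x)$, for one specified $x$;
\item $X(x)\leftarrow X'(x),X''(x)$, for all $x$;
\item $X(\pi(x))\leftarrow X'(x)$, where $\pi$ applies a specified partial map $Z\to Z$ to each digit, for all $x$ at which $\pi$ is defined.
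\end{enumerate}
Form (c) can copy a fact, test a digit, or overwrite a digit. The move $x\mapsto x+1$ is a union of $L$ such maps, one for each position at which the carry can stop. Thus an axiom and increments give a predicate $\ty{All}$ that holds everywhere.

The other predicates have the following meanings. The fact $\ty{Ex}_P(x)$ says that a message of type $P$ is derivable at $x$. The fact $\ty{Bit}_{P,j,v}(x)$ says in addition that bit $j$ of its payload is $v$. For a rule $\rho$ of the message system, $\ty{Ready}_\rho(x)$ says that messages of its premise types are derivable at $x$. The fact $\ty{Val}_{\rho,u,v}(x)$ says in addition that gate $u$ of its circuits has value $v$ on $x$ and these payloads. Finally, $\ty{Out}_{\rho,j,v}(x)$ says that the premises are derivable at $x$, that $\gamma$ outputs $1$, and that output $j$ of $g$ is $v$. These meanings are unambiguous because the system is collision-free.

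We derive $\ty{Ready}_\rho$ from the $\ty{Ex}$ facts of its premises, using $\ty{All}$ for absent premises. The value of an input gate is derived from $\ty{Ready}_\rho$ and either a $\ty{Bit}$ fact or a digit test. Constant gates need only $\ty{Ready}_\rho$. The value of any other gate is derived from the values of its inputs, with one Horn rule per row of its truth table. If $\rho$ has conclusion type $P$ and move $\pi$, and $\gamma$ and $g_j$ also denote the output gates, we add
\begin{align*}
\ty{Out}_{\rho,j,v}(x)&\leftarrow\ty{Val}_{\rho,\gamma,1}(x),\ \ty{Val}_{\rho,g_j,v}(x),\\
\ty{Bit}_{P,j,v}(\pi(x))&\leftarrow\ty{Out}_{\rho,j,v}(x),\\
\ty{Ex}_P(x)&\leftarrow\ty{Bit}_{P,1,v}(x).
\end{align*}
Every Horn rule preserves truth, so only true facts are derived. Conversely, induction on the derivation of a message shows that its $\ty{Ex}$ and $\ty{Bit}$ facts are derived. Hence $\ty{Ex}_{P_*}(x_*)$ is derivable exactly when the required message is.

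Encode each predicate by $O(\log S)$ digits, so that a fact is a word in $Z^m$ with $m=L+O(\log S)$. A Horn rule with $j\leq2$ premises now acts on each coordinate separately, by a partial map $Z^j\to Z$. On a predicate digit this map checks the digits of the premises and writes that of the conclusion. On a location digit, a rule of form (b) acts by the map $(c,c)\mapsto c$.

Take the Horn rules as letters. Let $A_i$ have state set $Z\cup\{\bot\}$ and apply the partial map of coordinate $i$. It enters $\bot$ if this map is undefined or if one of its arguments is $\bot$. The state vector of a tree avoids $\bot$ exactly when the tree is a valid derivation, and it then encodes the derived fact. Let the only accepting state of $A_i$ be the $i$-th digit of the encoding of $\ty{Ex}_{P_*}(x_*)$.
\end{proof}

\subsection{From computations to messages}

Put $T=q^L-1$. Consider an initial state $s_0\in\{0,1\}^b$ and circuits computing maps
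\[
\ptr:\{0,1\}^b\to Z^L\cup\{\nil\},\qquad C:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}^b .
\]
For $0\leq t<T$, set
\[
u_t=\ptr(s_t),\qquad s_{t+1}=C(s_t,s_{u_t}),
\]
where $s_\nil$ is the zero string. We call this a \emph{single-read computation} if the pointers $u_t\neq\nil$ satisfy $u_t\leq t$ and are pairwise distinct. It \emph{accepts} if the first bit of $s_T$ is $1$. The next lemma uses path copying, as in \cite{Heath}.

\begin{lemma}\label{lem:single}
Let $K$ be decided by a RAM in time $O(2^n)$. From an input of length $n$ we can compute, in polynomial time, a single-read computation with $q^L\leq2^nn^{O(1)}$ that accepts if and only if the input belongs to $K$.
\end{lemma}
\begin{proof}
Store the registers used by the RAM in a binary trie indexed by their addresses, and store their contents as linked lists of bits. An instruction of logarithmic cost $c$ then takes $O(c)$ pointer operations. The whole run takes $O(2^n)$ such operations on $O(2^n)$ consecutively allocated nodes. So it can be carried out by a machine with a workspace of $n^{O(1)}$ bits, which initially holds the input, and a memory of $2^\ell$ one-bit cells, initially zero, where $\ell=n+O(\log n)$. This machine makes $2^nn^{O(1)}$ steps. Each step accesses one cell and applies a fixed polynomial-size circuit to the workspace.

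Represent the memory by a binary tree of depth $\ell$. Its nodes are \emph{records}: an inner node holds two pointers and a leaf holds a bit. The pointer $\nil$ represents a subtree of zeros. The state $s_t$ contains an acceptance bit, the workspace, the time $t$, a pointer to the root, room for the records of one path, and an output field for one record. A pointer to a record is the time at which that record was placed in the output field.

To access a cell, read the at most $\ell+1$ existing records on the path from the root to the cell, and keep them in the state. Then place new records for the whole path in the output field, one per step, from the leaf upwards. Each new inner record points to the new record below it and to the old subtree on the other side. Finally update the root pointer. All steps other than the reads use the pointer $\nil$.

Between accesses, the current records form a tree and none of them has been read. A record that is read leaves this tree for good. Hence no state is read twice. An access takes $O(\ell)$ steps. Choose the least $L$ for which $T$ exceeds the resulting bound on the number of steps, and let the computation idle after the machine halts.
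\end{proof}

\begin{lemma}\label{lem:route}
From a single-read computation we can construct in polynomial time a collision-free message system, with the same location set $Z^L$, in which a message of a designated type is derivable at $T$ if and only if the computation accepts.
\end{lemma}
\begin{proof}
The state $s_t$ will be the payload of a message at location $t$. A request must travel from $t$ to $u_t$ and bring back $s_{u_t}$. We first describe its route, which may depend on earlier requests but not on later ones.

\medskip\noindent\emph{Routes.}
The \emph{queue of level $0$} consists of all times $0,\dots,T-1$. For $1\leq j\leq L$ and $v\in Z^j$, the \emph{queue of $v$}, of level $j$, consists of the times $t$ for which $u_t\neq\nil$ begins with $v$. Queues are in increasing order, and their positions are numbered from zero. Since the pointers are distinct, a queue of level $j$ has at most $q^{L-j}$ members.

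Let $u_t\neq\nil$, and let $i_j(t)$ be the position of $t$ in its queue of level $j$. Let $x_j(t)$ consist of the first $j$ digits of $u_t$, followed by $i_j(t)$ written with $L-j$ digits. Thus $x_0(t)=t$ and $x_L(t)=u_t$. For $0\leq j<L$ and $0\leq d\leq L-j-1$, let $x_{j,d}(t)$ be obtained from $x_j(t)$ by replacing its last $d$ digits with the last $d$ digits of $i_{j+1}(t)$.

The route of $t$ is a sequence of pairs (type, location). It starts at $(\ty{Req}_0,t)$. If $e$ is digit $j+1$ of $u_t$, it continues from $(\ty{Req}_j,x_j(t))$ through
\[
(\ty{Go}_{j,e,0},\,x_{j,0}(t)),\ \dots,\ (\ty{Go}_{j,e,L-j-1},\,x_{j,L-j-1}(t)),\ (\ty{Req}_{j+1},\,x_{j+1}(t)).
\]
It ends at $(\ty{Req}_L,u_t)$. Consecutive locations differ in at most one digit. If $u_t=\nil$, the route consists of $(\ty{Req}_0,t)$ alone.

We claim that the routes are pairwise disjoint. For the type $\ty{Req}_j$, the location determines the queue and the position in it. Suppose that $t<t'$ visit the same location with type $\ty{Go}_{j,e,d}$. The first $L-d$ digits of that location show that they lie in the same queue of level $j$, and that $i_j(t')-i_j(t)<q^d$. They share the next digit $e$, so they also lie in the same queue of level $j+1$. This queue is a subsequence of the former one, and therefore
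\[
0<i_{j+1}(t')-i_{j+1}(t)\leq i_j(t')-i_j(t)<q^d .
\]
Hence $i_{j+1}(t)$ and $i_{j+1}(t')$ differ modulo $q^d$. This contradicts the equality of the last $d$ digits of the locations, and proves the claim.

\medskip\noindent\emph{Intended messages.}
We use payloads of a fixed polynomial length, with a fixed encoding. The following messages are \emph{intended}.
\begin{itemize}
\item A message of type $\ty{State}$ at each $t\leq T$, carrying $s_t$.
\item A \emph{request} at each pair on the route of each $t<T$. It carries $u_t$ and the part of the route traveled so far. If its type is $\ty{Go}_{j,e,d}$, it also carries $i_{j+1}(t)$.
\item If $u_t\neq\nil$, a \emph{reply} of a new type $\overline{P}$ at $x$ for each pair $(P,x)$ on the route of $t$. It carries the whole route and $s_{u_t}$.
\item A \emph{counter} of type $\ty{Count}_j$ at $(v,i)$ for each $j<L$, each $v\in Z^j$, and each $i<q^{L-j}$ not exceeding the length of the queue of $v$. Here the empty word $v$ denotes the queue of level $0$. For every $e\in Z$, the counter records how many of the first $i$ members of that queue have a pointer whose digit $j+1$ is $e$.
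\end{itemize}
By the claim, there is at most one intended message for each type and location.

\medskip\noindent\emph{Rules.}
In the rules below, the conclusion type and the move may depend on the payloads. This is implemented by one rule for each possible choice, with a suitable circuit $\gamma$.
\begin{enumerate}
\item Without premises, derive $\ty{State}$ with payload $s_0$ at location $0$. Derive $\ty{Count}_j$ with all counts zero at every location whose last $L-j$ digits are zero.
\item From $\ty{State}$ with payload $s$ at $x<T$, derive $\ty{Req}_0$ at $x$ with pointer $\ptr(s)$. If this pointer is $\nil$, also derive $\ty{State}$ at $x+1$ with payload $C(s,s_\nil)$.
\item Suppose that $\ty{Req}_j$ and $\ty{Count}_j$ meet at $x$. If the pointer is not $\nil$, let $e$ be its digit $j+1$, and derive $\ty{Go}_{j,e,0}$ at $x$, carrying the count for $e$. Unless the last $L-j$ digits of $x$ all equal $q-1$, derive $\ty{Count}_j$ at $x+1$. Its count for $e$ is increased by one, or all counts are unchanged if the pointer is $\nil$.
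\item From $\ty{Go}_{j,e,d}$ with $d<L-j-1$, derive $\ty{Go}_{j,e,d+1}$ by overwriting digit $L-d$ with the $(d+1)$-st least significant digit of the number carried. If $d=L-j-1$, derive $\ty{Req}_{j+1}$ by overwriting digit $j+1$ with $e$.
\item If $\ty{Req}_L$ and $\ty{State}$ meet at $x$, derive $\overline{\ty{Req}}_L$ at $x$, carrying the route and that state. From a reply of any type other than $\overline{\ty{Req}}_0$, derive the reply at the preceding pair of its route.
\item If $\overline{\ty{Req}}_0$ carrying the state $s'$ meets $\ty{State}$ with payload $s$ at $x$, derive $\ty{State}$ at $x+1$ with payload $C(s,s')$.
\end{enumerate}
Each new request extends the recorded route by its own type and location. There are polynomially many rules, and their circuits can be constructed in polynomial time.

Every rule turns intended premises into intended conclusions. For rule~3, note that the counter at $x_j(t)$ describes exactly the predecessors of $t$ in its queue, so its count for $e$ is $i_{j+1}(t)$. For rule~5, the state at $x_L(t)$ is $s_{u_t}$. The other cases follow directly from the definitions. Thus only intended messages are derivable, and the system is collision-free.

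It remains to see that every state is derived. Suppose that $s_0,\dots,s_t$ have been derived, where $t<T$, and that all earlier requests have completed their routes. At each pair of type $\ty{Req}_j$, $j<L$, the request of $t$ finds a counter. It comes from rule~1 if $t$ is first in its queue, and otherwise from the predecessor of $t$ by rule~3. If $u_t\neq\nil$, the request therefore reaches $u_t$. The state there is available because $u_t\leq t$. The reply returns, and rule~6 gives $s_{t+1}$. If $u_t=\nil$, rule~2 gives $s_{t+1}$ directly.

Finally, add a rule that derives a message of a new type, with zero payload, from a $\ty{State}$ message at $T$ whose first bit is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Apply Lemmas~\ref{lem:single}, \ref{lem:route} and~\ref{lem:compile} in this order. The message system has size $n^{O(1)}$, and $L\leq n/\log q+O(\log n)$.
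\end{proof}

\subsection{Consequences for generation}

We use the following case of the RAM hierarchy theorem of Cook and Reckhow \cite{CR}: some language is decided by a RAM in time $O(2^n)$, but is not decided by any RAM in time $O(2^{cn})$ for any constant $c<1$.

\begin{theorem}\label{thm:lower}
Let $w\geq4$ and $0\leq\alpha<\log(w-1)$. No algorithm solves $GS(\cA)$ for $w$-state automata on binary trees in total time $k^\alpha N^{O(1)}$, where $k$ is the number of signatures. In particular, for every fixed $w\geq4$ this problem can be solved in incremental polynomial time, but not with polynomial delay.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:reduction} with $q=w-1$ to the language given by the hierarchy theorem. The instances have size $n^{O(1)}$ and satisfy
\[
1\leq k\leq2^m\leq2^{n/\log q}\,n^{O(1)}.
\]
By running the supposed algorithm and watching for the output $(1,\dots,1)$, we would decide the language in time $2^{\alpha n/\log q}n^{O(1)}$. This is impossible, since $\alpha<\log q$.

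Polynomial delay gives total time $kN^{O(1)}$, and $1<\log3$, so it is excluded. The incremental algorithm is that of Theorem~\ref{thm:upper}.
\end{proof}

It follows that total polynomial time is impossible when $w$ is unbounded. The reduction also shows that, unless $\mathrm{PSPACE}=\mathrm{EXP}$, the large memory of our algorithm cannot be replaced by polynomial space.

\begin{corollary}\label{cor:exp}
For every fixed $w\geq3$, deciding whether a given vector is a signature of a list of $w$-state automata on binary trees is $\mathrm{EXP}$-complete. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, no algorithm generates these signatures in polynomial working space.
\end{corollary}
\begin{proof}
The product construction decides the question in exponential time. By padding, every language in $\mathrm{EXP}$ reduces to one decided by a RAM in time $O(2^n)$, so Theorem~\ref{thm:reduction} gives hardness. A generation algorithm using polynomial space would decide the question in polynomial space.
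\end{proof}

\section{Formulas, graphs and closures}
\label{sec:app}

Call a constraint on Boolean variables $x_1,\dots,x_n$ \emph{$w$-additive} if it is given in the form
\[
g_1(x_1)+\dots+g_n(x_n)\in F,
\]
where the sum is taken in an explicitly given commutative monoid $M$ with at most $w$ elements, $g_j:\{0,1\}\to M$, and $F\subseteq M$. Clauses and parity constraints are $2$-additive, and congruences modulo $c$ are $c$-additive. The requirement that at least, at most or exactly $c$ of some literals be true is $(c+2)$-additive, by truncated counting. Every constraint on $d$ variables is $2^d$-additive, using $\{0,1\}^d$ with coordinatewise disjunction.

A \emph{DNNF} is a circuit of conjunctions and disjunctions over literals in which the inputs of each conjunction depend on disjoint sets of variables.

\begin{corollary}
Fix $w$. Given $w$-additive constraints $C_1,\dots,C_m$, possibly over different monoids, the vectors $(C_1(\bm{x}),\dots,C_m(\bm{x}))$ can be generated in incremental polynomial time. The assignments $\bm{x}$ may be restricted to the models of a given DNNF.
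\end{corollary}
\begin{proof}
The unrestricted case corresponds to the DNNF $\bigwedge_j(x_j\vee\bar{x}_j)$. In polynomial time we can make the DNNF mention all variables, make its conjunctions binary, and make all inputs of each disjunction mention the same variables \cite{DM}.

Starting at the output gate, choose one input of each disjunction that is reached and both inputs of each conjunction. Suppressing the disjunctions gives a binary tree whose leaves contain exactly one literal of each variable. The assignments arising in this way are precisely the models. These trees are recognized by a nondeterministic automaton $H$ whose states are the gates. A transition that reaches a literal or a conjunction may also reach any gate that leads to it through disjunctions only.

The automaton $A_i$ has the monoid of $C_i$ as its state set. It assigns $g_j(c)$ to the leaf expressing $x_j=c$, adds at inner nodes, and accepts in $F$. Now apply Theorem~\ref{thm:upper}.
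\end{proof}

\begin{corollary}
Fix a monadic second-order formula $\psi(X,Y)$ on graphs and an integer $c$. Given a graph $G$ of treewidth at most $c$ and vertex sets $Y_1,\dots,Y_m$, the vectors
\[
\bigl([G\models\psi(X,Y_1)],\dots,[G\models\psi(X,Y_m)]\bigr),\qquad X\subseteq V(G),
\]
can be generated in incremental polynomial time.
\end{corollary}
\begin{proof}
We use the standard translation to trees \cite{ALS,Bodlaender}. In polynomial time it yields a binary tree $\theta$ over a fixed alphabet whose nodes include $V(G)$. A deterministic automaton $A$, depending only on $\psi$ and $c$, accepts $\theta$ with the nodes of $X$ and $Y$ marked if and only if $G\models\psi(X,Y)$.

Take as letters the pairs $(v,\epsilon)$, where $v$ is a node of $\theta$ and $\epsilon\in\{0,1\}$, with $\epsilon=0$ if $v\notin V(G)$. Let $H$ accept the copies of $\theta$ in which every node $v$ carries a letter $(v,\epsilon)$. The bits $\epsilon$ describe $X$. The automaton $A_i$ simulates $A$, using the name $v$ to determine the label of the node and whether it belongs to $Y_i$. It has as many states as $A$, so Theorem~\ref{thm:upper} applies.
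\end{proof}

Our last application is in the setting of \cite{MS}. Fix a finite set $D$ with an element $0$, and finitely many operations on $D$. The \emph{closure} of a set of vectors in $D^m$ is its smallest superset that is closed under applying these operations coordinatewise. Membership in the closure can be EXP-complete \cite{Kozik}. The \emph{zero pattern} of a vector $\bm{v}$ is the set $\{i\mid v_i=0\}$.

\begin{corollary}
For every fixed finite set $D\ni0$ with finitely many operations, the zero patterns in the closure of a given set of vectors can be generated in incremental polynomial time. For every $\alpha\geq1$ there is such a set $D$, with a single binary operation, for which the $k$ zero patterns cannot be listed in total time $k^\alpha N^{O(1)}$, and in particular not with polynomial delay.
\end{corollary}
\begin{proof}
For the upper bound, take the given vectors as letters of arity zero and the operations as the other letters. The automaton $A_i$ evaluates coordinate $i$ and accepts in state $0$.

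For the lower bound, choose $w\geq4$ with $\log(w-1)>\alpha$, and let $Q=\{0,\dots,w-1\}$. Let $D$ be the disjoint union of four parts:
\[
Q,\qquad Q^Q,\qquad (Q^Q)^Q,\qquad\{\infty\}.
\]
Define $f*x=f(x)$ if $f$ lies in the second or third part and $x\in Q$. In all other cases define $f*x=\infty$.

Take the automata of Theorem~\ref{thm:reduction} with $q=w-1$. Each has a single accepting state, which we rename $0$. For each letter, form the vector of its $m$ transition maps, regarding a map $Q^2\to Q$ as an element of $(Q^Q)^Q$. Every vector in the closure of these vectors has all its entries in the same part of $D$. By induction, those with entries in $Q$ are exactly the state vectors of trees. The others have an empty zero pattern. Hence $[m]$ is a zero pattern if and only if $(1,\dots,1)$ is a signature. There are at most $2^m$ zero patterns, so the proof of Theorem~\ref{thm:lower} applies.
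\end{proof}

\section{Conclusions}
\label{sec:conc}

For a fixed number $w$ of states, the signatures of a list of deterministic tree automata can be generated in incremental polynomial time. On binary trees the exponent must grow as $\log w$, and polynomial delay is impossible from four states on. The two results have the same source. The running time is governed by a space of dimension at most $k^{\log w}$, while $k$ signatures can conceal a computation of about $k^{\log(w-1)}$ steps.

Our bounds on the exponent differ by a factor of about four, and we have not decided whether polynomial delay is possible for two or three states.

The case of words is of a different nature. There one can test in polynomial space whether a given prefix extends to a signature. So $\mathrm{P}=\mathrm{PSPACE}$ would give polynomial delay by the flashlight method, and any lower bound would separate these classes. Does $\mathrm{P}\neq\mathrm{PSPACE}$ alone rule out polynomial delay for word automata with some fixed number of states?

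\end{document}
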